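# Limits of feedforward level control in cascades of linearized Saint-Venant pools at low Froude number

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedforward controller can hold the water level at a gate exactly constant, but in a cascade of pools it may amplify flow oscillations. Bastin, Coron and Hayat observed this numerically and proposed to overestimate the friction in the controller. We determine the limits of both designs for identical horizontal pools, linearized about their non-uniform steady state, with Froude number at most 1/5 and the same local law at each gate. Our main contribution is an exact critical friction: the ideal controller amplifies no frequency if and only if an explicit polynomial is nonnegative. We deduce that, whenever the ideal controller amplifies, so does every controller with overestimated friction. Finally, as the friction tends to zero, every causal, stable, linear time-invariant law that avoids both amplification and static offset has a level gain at least inversely proportional to the friction. This order is attained. A set point that rises slightly with the flow avoids amplification at a bounded and asymptotically optimal cost.

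## 1. Introduction

When the level at the end of a canal pool is held fixed, the pool loses much of its ability to absorb variations of the inflow. These variations are passed on to the next pool, possibly enlarged. In a long cascade, a gain slightly above one is enough to produce large oscillations.

Feedforward controllers for linear models of open channels were designed in [1] and [7, Section 9]. Bastin, Coron and Hayat [2] extended the design to nonlinear $2\times2$ hyperbolic systems by using a copy of the plant as the controller. For a cascade of Saint-Venant pools, they proved exact level regulation and a linearized input-to-state estimate whose constants depend on the number of pools. Their simulation with two pools shows growing flow oscillations, which are reduced when the friction coefficient of the copy is tripled. This leaves open when the ideal controller amplifies, and whether the modification works in a long cascade.

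Amplification is a familiar difficulty in canal automation. It has been studied for simplified pool models and particular feedback structures, for instance in [3] and [5]. The passage from oscillatory to overdamped transients in a channel with fixed downstream level is discussed in [11]. Lower bounds based on the analyticity of transfer functions are classical [4], and have been applied to strings of vehicles in [9] and [10]. To our knowledge, no necessary and sufficient non-amplification condition was available for the Saint-Venant equations with friction and a non-uniform steady state.

The problem is defined in Section 2. All our results concern the linearized dynamics of identical pools, each with the same local law.

In Section 3, we examine slow oscillations. They give an explicit necessary condition for non-amplification, valid for every subcritical flow.

Section 4 contains the main result: if the Froude number is at most $1/5$, this condition is also sufficient at all frequencies. The proof combines two multiplier identities, of the types introduced by Morawetz and by Rellich and Pohozaev for wave and elliptic equations. The restriction allows velocities up to $1.4$ m/s at a depth of $5$ m. The velocity in the example of [2] is $0.4$ m/s.

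Two applications follow, in the same range of Froude numbers. In Section 5, we show that overestimating the friction never removes the amplification. In Section 6, we show that, at low friction, any causal, stable, linear time-invariant remedy that restores the set point must produce large level errors.

## 2. The amplification problem

Consider $n$ identical horizontal pools of length $L$ and unit width. In each pool, the level $H$ and the flow rate $Q$ satisfy
$$
H_t+Q_x=0,\qquad Q_t+\Big(\frac{Q^2}{H}+\mathrm g\frac{H^2}{2}\Big)_x+c_f\frac{Q^2}{H^2}=0, \tag{1}
$$
with $c_f>0$. The outflow of a pool is the inflow of the next one. It passes over a gate of elevation $U(t)$:
$$
Q(t,L)=c_g\big(H(t,L)-U(t)\big)^{3/2}. \tag{2}
$$

Fix a flow rate $Q^*>0$ and a set point $H_L^*$. Let $c=\sqrt{\mathrm gH_L^*}$, and assume that the Froude number $F=Q^*/(cH_L^*)$ is less than one. The steady state satisfies $(\mathrm gH^{*3}-Q^{*2})H^*_x=-c_fQ^{*2}$. We write
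$$
H^*(x)/H_L^*=y=1+F\xi .
$$
The coordinate $\xi$ increases upstream, from $0$ at the gate to the value $T>0$ given by
$$
\frac{(1+FT)^4-1}{4F}-F^2T=\frac{c_fFL}{H_L^*}. \tag{3}
$$
Thus $T$ is an increasing function of the friction, asymptotically proportional to $c_f$ when $c_f$ is small.

### 2.1 The pool in the frequency domain

We measure levels in units of $H_L^*$, flows in units of $cH_L^*$, time in units of $t_0=H_L^*/(c_fFc)$, and lengths in units of $ct_0$. With $\Delta=y^3-F^2$, we have $d\xi/dx=-1/\Delta$, and the linearization of (1) is
$$
h_t+q_x=0,\qquad q_t+\Big(\frac{\Delta h}{y^2}+\frac{2Fq}{y}\Big)_x+\frac{2q}{y^2}-\frac{2Fh}{y^3}=0 .
$$
Take Laplace transforms and let a prime denote $d/d\xi$. Then
$$
q'=s\Delta h,\qquad (\Delta h)'=(sy^2\Delta+2y^3)q-2sFy\,\Delta h .
$$
The variables $(u,W)=\exp\big(s\int_0^\xi Fy\big)\,(q,\ \Delta h+Fyq)$ therefore satisfy the equations of a damped string:
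$$
u'=sW,\qquad W'=(s\rho+b)u,\qquad \rho=y^5,\quad b=2y^3+F^2. \tag{4}
$$

Let $\sigma$ be the solution of
$$
\sigma''=(s^2\rho+sb)\sigma,\qquad \sigma(T)=0,\quad \sigma'(T)=-1 .
$$
The Wronskian is constant, so $u(T)=\sigma(0)u'(0)-\sigma'(0)u(0)$. Hence the inflow, the outflow and the level at the gate are related by
$$
q_{\rm in}=\varphi(s)\,q_{\rm out}+\psi(s)\,h_{\rm out}, \tag{5}
$$
where, with $\Theta=\int_0^TFy\,d\xi$,
$$
\varphi=e^{-s\Theta}\big(sF\sigma(0)-\sigma'(0)\big),\qquad \psi=e^{-s\Theta}(1-F^2)\,s\,\sigma(0). \tag{6}
$$
These functions are entire. Expanding (4) at $s=0$ gives
$$
\varphi=1+\theta s+O(s^2),\qquad \psi=(1-F^2)Ts+O(s^2),\qquad \theta=\int_0^T\frac{y^4-1}{2F}\,d\xi . \tag{7}
$$

### 2.2 Control laws

Let $\mathcal H^\infty$ be the space of bounded holomorphic functions on $\operatorname{Re}s>0$, with the supremum norm. A causal, stable, linear time-invariant local controller gives $q_{\rm out}=Gq_{\rm in}$ and $h_{\rm out}=Eq_{\rm in}$, where
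$$
G,E\in\mathcal H^\infty,\qquad \varphi G+\psi E=1. \tag{8}
$$
We call any such pair a *law*. Conversely, a law is realized by the gate motion $(E-G/\beta)q_{\rm in}$, where $\beta=3(c_g^2Q^*)^{1/3}/(2c)$ comes from linearizing (2).

The $L^2$ gain from the inflow of the cascade to its outflow is $\|G\|^n$. A law is *non-amplifying* if $\|G\|\le1$. Otherwise the gain grows exponentially with $n$. A law is *offset-free* if $E(s)\to0$ as $s\downarrow0$, so that a step of the inflow causes no static level error.

The ideal controller of [2] solves a copy $(\widehat H,\widehat Q)$ of (1), driven by the measured inflow, with $\widehat H(t,L)=H_L^*$. We also allow the set point to depend on the flow:
$$
\widehat H(t,L)=H_L^*+\frac{\eta}{c}\big(\widehat Q(t,L)-Q^*\big),\qquad U=\widehat H(t,L)-\big(\widehat Q(t,L)/c_g\big)^{2/3}. \tag{9}
$$
The ideal controller is the case $\eta=0$. Linearization gives
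$$
G_\eta=1/(\varphi+\eta\psi),\qquad E_\eta=\eta G_\eta .
$$

Let us check that this is a law for every $\eta\ge0$. From (4),
$$
\operatorname{Re}(\bar uW)'=\operatorname{Re}s\,\big(|W|^2+\rho|u|^2\big)+b|u|^2 .
$$
Thus $\varphi+\eta\psi$ has no zero in $\operatorname{Re}s\ge0$, and $\psi$ vanishes there only at $s=0$. As $|s|\to\infty$ in this half-plane, the Liouville–Green approximation [8] gives
$$
u(T)=\rho(T)^{-1/4}\big[u(0)\cosh(\tau s+\delta)+W(0)\sinh(\tau s+\delta)\big]+O\big(|s|^{-1}e^{\tau\operatorname{Re}s}\big), \tag{10}
$$
where $\tau=\int_0^T\sqrt\rho>\Theta$ and $\delta=\int_0^Tb/(2\sqrt\rho)>0$. It follows that $G_\eta$, $\varphi G_\eta$ and $\psi G_\eta$ belong to $\mathcal H^\infty$.

## 3. A preliminary case: slow oscillations

Let $0\le\eta\le1/(1+F)$, and define
$$
J(\xi)=F+(1-F^2)\eta+\int_0^\xi b,\qquad f=J^2-\rho,\qquad K(\eta)=\int_0^T(T-\xi)f\,d\xi . \tag{11}
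$$
Note that $F\le J(0)\le1$, so $f(0)\le0$. We also set
$$
R=\frac{\rho}{b},\qquad r=\frac{\rho'}{2b},\qquad v=J-r,\qquad\text{so that}\quad f'=2bv .
$$
With $\nu=F^2/y^3$ and $d(\nu)=8+7\nu-4\nu^2+\nu^3$, differentiation gives
$$
v'=\frac{y^3d(\nu)}{(2+\nu)^2},\qquad P:=\frac{R'+r}{v'}=\frac{F}{y^2}\,\frac{9+7.5\nu}{d(\nu)},\qquad \frac R{v'}=\frac1y\,\frac{2+\nu}{d(\nu)}. \tag{12}
$$
In particular, $v$ is increasing.

For $s=i\omega$ with $\omega\ne0$, put
$$
m=|\sigma|^2,\qquad \tilde m=|\sigma'|^2/\omega^2,\qquad I(\xi)=\int_\xi^Tbm .
$$
The equation for $\sigma$ gives $\operatorname{Im}(\bar\sigma\sigma')=-\omega I$. Hence $m>0$ on $[0,T)$, and
$$
(\tilde m+\rho m)'=\rho'm-2bI,\qquad m''=2\omega^2(\tilde m-\rho m),\qquad m\tilde m=I^2+\frac{m'^2}{4\omega^2}. \tag{13}
$$
Consequently, $(\tilde m+\rho m+2JI)'=-f'm$. Moreover, by (6), $|G_\eta(i\omega)|^{-2}$ is the value of $\omega^2(\tilde m+J^2m+2JI)$ at $\xi=0$. We obtain the exact formula
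$$
|G_\eta(i\omega)|^{-2}=1+\omega^2\Big[f(0)m(0)+\int_0^Tf'm\Big]. \tag{14}
$$

As $\omega\to0$, $m$ tends uniformly to $(T-\xi)^2$. An integration by parts then yields
$$
|G_\eta(i\omega)|^{-2}=1+2K(\eta)\omega^2+o(\omega^2). \tag{15}
$$
Thus $K(\eta)\ge0$ is necessary for non-amplification, for every $F<1$.

For the ideal controller, this condition involves the following polynomial in $F$ and $T$:
$$
K(0)=\int_0^T(T-\xi)\Big[F^2y^2-y+\frac{(y^4-1)^2}{4F^2}\Big]d\xi . \tag{16}
$$
Here $f(0)<0$, $f\to+\infty$, and $f'$ changes sign at most once. Hence $K(0)$, as a function of $T$, has a unique positive zero $T_c(F)$, and is negative exactly when $T<T_c(F)$. Equation (3) converts $T_c(F)$ into a critical friction coefficient. As $F\to0$, the polynomial tends to $T^4/3-T^2/2$, and $T_c(F)\to\sqrt{3/2}$.

Finally, $K$ is an increasing quadratic function of $\eta$. It is positive at $\eta=1/(1+F)$, where $f(0)=0$ and $v(0)\ge1/6$. We denote by $\eta_*$ the smallest $\eta\ge0$ such that $K(\eta)\ge0$.

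## 4. The general case: all frequencies

We now assume $F\le1/5$, and show that $K(\eta)\ge0$ makes the bracket in (14) nonnegative for every $\omega$. When $K(\eta)=0$ there is no margin at low frequency, while at high frequency $m$ oscillates. We therefore compare $m$ with its low-frequency limit, using inequalities in which $\omega$ does not appear.

### 4.1 Two integral inequalities

The inequalities will be applied to an upstream portion of the pool, after rescaling. In this subsection, the interval is therefore $[0,Z]$, and $J(0)=F+j$ with an arbitrary $j\ge0$. The function $\sigma$ is any nonzero solution, for $s=i\omega\neq0$, that vanishes at $Z$. We write
$$
z=Z-\xi,\qquad \mu=\frac m{z^2},\qquad N(\xi)=\int_\xi^Zf'z^2,\qquad B(\xi)=\int_\xi^Zbz^2,\qquad k=2zR-z^2r-B .
$$

Since $0<\nu\le0.04$, the ratio $(9+7.5\nu)/d(\nu)$ lies in $[1,9/8]$, and its logarithmic derivative lies in $[-1,1]$. The ratio $(2+\nu)/d(\nu)$ is decreasing and lies in $[0.245,0.25]$. Hence (12) gives
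$$
v'\le2y^3,\qquad \frac F{y^2}\le P\le\frac{9F}{8y^2},\qquad P'\le0,\qquad \Big(\frac R{v'}\Big)'\ge-\frac F{4y^2}. \tag{17}
$$
The derivative of $k$ with respect to the increasing variable $v$ is
$$
k_v=z^2+2zP-2R/v' .
$$
By (17), it is decreasing. Thus $k$ is a concave function of $v$, and
$$
k_v(0)\le Z^2+\tfrac94FZ-0.49. \tag{18}
$$
Here and below, the argument $0$ means $\xi=0$.

**Lemma 1.** *Assume that $N(0)>0$ and $k(0)>0$. Assume also that either $v(0)\le0$ or $v(0)k_v(0)\le k(0)$. Then*
$$
\int_0^Zf'm\ge N(0)\mu(0).
$$

*Proof.* Put $X=\sigma/z$, $D=z^2X'/s+BX$ and $p=z^4\rho-B^2$. Since $(z^2X')'=z\sigma''$, we have
$$
X'=\frac s{z^2}(D-BX),\qquad D'=\frac s{z^2}(pX+BD).
$$
Because $s$ is imaginary and $\mu=|X|^2$, it follows that
$$
(|D|^2)'=-p\mu'. \tag{19}
$$

Next, $p'=-2bz^2k$ and $N'=-2bz^2v$. By concavity and $k(Z)=0$, we have $k>0$ on $[0,Z)$, so $p>0$ there. We also have $N>0$ on $[0,Z)$, since $N(0)>0$ and $v$ is increasing.

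We claim that $\Lambda=N/p$ is nondecreasing. Its derivative has the sign of $kN-vp$, which is positive where $v\le0$. On the interval where $v>0$, the function $k-vk_v$ is nondecreasing by concavity. It is nonnegative at the left end of this interval by the hypotheses. Hence $v/k$ is nondecreasing there, and
$$
N(\xi)=\int_\xi^Z2bz^2v\ \ge\ \frac{v(\xi)}{k(\xi)}\int_\xi^Z2bz^2k=\frac{v(\xi)}{k(\xi)}\,p(\xi).
$$
This proves the claim.

Near $Z$, we have $\Lambda=O(z^{-1})$ and $D=O(z^2)$. Integrating by parts and using (19), we conclude that
$$
\int_0^Zf'm-N(0)\mu(0)=\int_0^ZN\mu'=\Lambda(0)|D(0)|^2+\int_0^Z\Lambda'|D|^2\ge0.\qquad\square
$$

**Lemma 2.** *Let $\xi_0=\frac25-F$. Assume that $\ell:=Z-\xi_0>0$ and $\mu'(0)\le0$. Then*
$$
\int_0^Zf'm\ge\gamma_1m(0),\qquad \gamma_1=\frac{Z^2-\big(\frac23-FZ-j\ell\big)^2}{Z\ell}.
$$

*Proof.* By (13),
$$
\Big(z(\tilde m+\rho m)+\frac{m'}{2\omega^2}\Big)'=-(2\rho-z\rho')m-2zbI .
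$$
At $\xi=0$, the hypothesis says that $Zm'+2m\le0$, and in particular $m'<0$. Hence, at that point and for every real $\kappa$,
$$
Z\tilde m+\frac{m'}{2\omega^2}=\frac{ZI^2}m+\frac{m'(Zm'+2m)}{4\omega^2m}\ge Z(2\kappa I-\kappa^2m).
$$
Integrating the first identity and exchanging the order of integration, we get
$$
Z(1-\kappa^2)m(0)\le\int_0^Z2b\Big[R-zr-Z\kappa+\int_0^\xi zb\Big]m\,d\xi .
$$

Choose $Z\kappa=\frac23-FZ-j\ell$. It suffices to show that the bracket is at most $\ell v$. This is equivalent to
$$
M(\xi):=F\xi_0+R+(\xi-\xi_0)r-\int_0^\xi(\zeta-\xi_0)b(\zeta)\,d\zeta\le\tfrac23 .
$$
First,
$$
M(0)=\frac12-\frac{F\big(\frac15-\xi_0F^2\big)}{2+F^2}\le0.5-0.09F .
$$
Next, $M'=v'(P+\xi_0-\xi)$. By (17), this is at most the positive part of $\frac94Fy+2(\xi_0-\xi)y^3$. The latter function changes sign once, so $M-M(0)$ is bounded by the maximum of its primitive. That primitive is
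$$
(0.8+0.25F)\xi-(1-1.2F+1.875F^2)\xi^2-2F\xi^3+\int_0^\xi2(\xi_0-\zeta)(3F^2\zeta^2+F^3\zeta^3)\,d\zeta .
$$
The last integral is at most $F^2\xi_0^4/2+F^3\xi_0^5/10<0.0002$, since $F\xi_0\le0.04$ and $\xi_0\le0.4$. Using $\xi^3\ge0.8\xi^2-0.16\xi$, the sum of the other terms is at most
$$
\frac{(0.8+0.57F)^2}{4+1.6F+7.5F^2}\le0.166+0.09F .
$$
After clearing the denominator, this inequality follows from the positivity of $0.024-0.2864F+1.0641F^2$, whose discriminant is negative. Therefore $M\le0.6662<\frac23$. $\square$

### 4.2 The non-amplification condition

**Theorem 1.** *Let $0<F\le1/5$, $T>0$ and $0\le\eta\le1/(1+F)$. The linearized controller (9) is non-amplifying if and only if $K(\eta)\ge0$, that is, $\eta\ge\eta_*$. In particular, the ideal feedforward controller is non-amplifying if and only if $T\ge T_c(F)$.*

*Proof.* Necessity follows from (15). Suppose that $K=K(\eta)\ge0$, and that the bracket in (14) is negative for some $\omega\ne0$. We derive a contradiction.

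*Step 1: choice of a point.* Use the notation of Section 4.1 with $Z=T$, and define
$$
\Gamma(\xi)=\int_\xi^Tf'm-\big(N(\xi)-2K\big)\mu(\xi).
$$
Since $2K=f(0)T^2+N(0)$, we have
$$
N(\xi)-2K=-f(0)T^2-\int_0^\xi f'z^2. \tag{20}
$$
Thus $\Gamma(0)$ is the bracket in (14), while $\Gamma(T)=2K\ge0$. The mean value theorem, applied up to the first zero of $\Gamma$, gives a point $\xi_*\in(0,T)$ at which
$$
\Gamma<0,\qquad \Gamma'=-(N-2K)\mu'>0 .
$$
At this point $N-2K>0$. Indeed, this follows from (20) if $v(\xi_*)<0$, and from $\Gamma(\xi_*)<0$ if $v(\xi_*)\ge0$. Hence $\mu'(\xi_*)<0$.

*Step 2: rescaling.* Let $y_*=1+F\xi_*$. The equations for $\sigma$ and $J$ keep their form under the substitution
$$
(\xi,\ y,\ F,\ \omega,\ J)\ \mapsto\ \big((\xi-\xi_*)y_*^{1/2},\ \ y/y_*,\ \ Fy_*^{-3/2},\ \ \omega y_*^2,\ \ Jy_*^{-5/2}\big),
$$
which divides $f$ by $y_*^5$. We use the new variables for the rest of the proof.

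We still have $F\le1/5$. The pool is now an interval $[-a,Z]$, and $Fy\le J\le y^{5/2}$ at $-a$. Since $(J-Fy)'=2y^3$, the number $j=J(0)-F$ is nonnegative. The conclusions of Step 1 become
$$
\mu'(0)<0,\qquad \int_0^Zf'm<\gamma\,m(0),\qquad 0<\gamma\le N(0)/Z^2, \tag{21}
$$
where, after an integration by parts in (20),
$$
\gamma=-f(0)-\frac2{Z^2}\int_{-a}^0(Z+|\xi|)f\,d\xi .
$$

*Step 3: a bound on $\gamma$.* On $[-a,0]$, put $w=J+F(1-y)$. Then
$$
w'=2y^3,\qquad w\ge F,\qquad w(0)=F+j,\qquad J-yw=(w-F)(1-y)\ge0 .
$$
It follows that $w(-a)\le1$ and $-f\le y^3(1-w^2)$. Therefore
$$
-2\int_{-a}^0f\le\int_F^{F+j}(1-w^2)\,dw=(1-F^2)j-Fj^2-\frac{j^3}3 .
$$
The mean value of $y^3$ on $[\xi,0]$ is $(1+y+y^2+y^3)/4\ge y^2$. Hence $|\xi|y^2\le(F+j-w)/2$. Using $-f\le y^5$, we obtain
$$
-2\int_{-a}^0|\xi|f\le \frac{j^2}4 .
$$

Define $S=\frac25+\frac13F-\frac25F^2+F^3$ and $Z_0=4/(9S)$. If $Z>1/2$, then $\ell>0$, and the two bounds give
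$$
Z\ell(\gamma_1-\gamma)\ge S(Z-Z_0)+\ell j\Big[\frac13+F^2+\Big(\frac25-\frac1{4Z}\Big)j+\frac{j^2}3\Big].
$$
The bracket is at least $\frac13+F^2-0.1j+j^2/3\ge0.325+F^2$. Also, $S\le0.4+F/3\le1.3(0.325+F^2)$. Lemma 2 and (21) imply $\gamma_1<\gamma$, and so
$$
\ell j<1.3\,(Z_0-Z)\qquad\text{if } Z>1/2. \tag{22}
$$
The bound on $S$ also gives $Z_0\ge1.11-0.93F>0.92$. Hence $Z<Z_0$ in all cases.

*Step 4: positivity of $k(0)$.* Direct integration gives $k(0)=Z\chi(Z)$, where
$$
\chi(Z)=\frac{2-\frac52FZ}{2+F^2}-Z^2\Big(\frac{2+F^2}3+\frac{FZ}2+\frac{F^2Z^2}5+\frac{F^3Z^3}{30}\Big).
$$
Put $\varepsilon=FZ_0$. From $S\ge0.4+0.2933F$, we get $Z_0\le1.112-0.733\varepsilon$. Since $\varepsilon\le Z_0/5$, this implies $\varepsilon\le0.194$. On this range,
$$
\begin{aligned}
\chi(Z_0)&\ge0.98-1.226\varepsilon-(1.112-0.733\varepsilon)^2(0.68+0.541\varepsilon)\\
&\ge0.139-0.787\varepsilon+0.46\varepsilon^2>0 .
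\end{aligned}
$$
Indeed, the last polynomial is decreasing on $[0,0.194]$ and exceeds $0.003$ at the right end. Since $\chi$ is decreasing and $Z<Z_0$, we have $k(0)>0$.

*Step 5: conclusion.* By (21), the conclusion of Lemma 1 fails, although $N(0)>0$ and $k(0)>0$. Hence
$$
v(0)>0,\qquad v(0)k_v(0)>Z\chi(Z).
$$
In particular $k_v(0)>0$, and (18) forces $Z>1/2$. Moreover, $r(0)\ge1.22F$, so $v(0)\le j$. Using $\chi(Z_0)>0$, we find
$$
\frac{\chi(Z)}{Z_0-Z}\ge1.22F+\frac23(Z+Z_0)+\frac F2(Z^2+ZZ_0+Z_0^2)\ge\frac23Z+0.74+1.35F .
$$
Together with (18), these estimates give
$$
\frac{\ell j}{Z_0-Z}>\frac{Z(Z-0.4+F)\big(\frac23Z+0.74+1.35F\big)}{Z^2+2.25FZ-0.49}.
$$
The numerator minus $1.3$ times the denominator is at least
$$
\tfrac23Z^3-0.827Z^2-0.296Z+0.637-FZ(2.725-2Z).
$$
Since $Z<1.112$, this expression is smallest at $F=1/5$. Using $Z^3\ge1.8Z^2-0.81Z$, it is at least
$$
0.77Z^2-1.381Z+0.637,
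$$
which is positive because its discriminant is negative. Hence $\ell j>1.3(Z_0-Z)$, contradicting (22). $\square$

## 5. Application to the controller with overestimated friction

The modification proposed in [2, Section 6] keeps $\eta=0$ and uses a friction coefficient $\hat c_f\ge c_f$ in the copy. The steady state of the plant is unchanged. Let $\widehat G$ be the flow transfer function of the copy, linearized about its own steady state and expressed in the units of the plant.

The gate equation gives $q_{\rm out}-\widehat Gq_{\rm in}=\beta h_{\rm out}$. With (5), this yields
$$
E=\frac{1-\varphi\widehat G}{\beta\varphi+\psi},\qquad G=\frac{\beta+\psi\widehat G}{\beta\varphi+\psi}=\frac{1-\psi E}{\varphi}. \tag{23}
$$
By Section 2.2, this is a law, and it is offset-free.

Write $\widehat G=1-\hat\theta s+O(s^2)$. In physical units, the mean delay in (7) is
$$
\theta t_0=\frac1{2Fc}\int_0^L\frac{y^4-1}{y^3-F^2}\,dx .
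$$
The same formula, with the steady profile of the copy, gives $\hat\theta t_0$. The integrand increases with $y\ge1$, since its derivative has the sign of $y^4-4F^2y+3>0$. For each $x<L$, the steady level increases strictly and without bound with the friction. Thus $\hat\theta$ increases strictly from $\theta$ to infinity as $\hat c_f$ increases from $c_f$.

From (7) and (23), we have $E=(\hat\theta-\theta)s/\beta+O(s^2)$. Using (15), we obtain
$$
|G(i\omega)|^2=1+2\Big[\frac{(1-F^2)T}{\beta}(\hat\theta-\theta)-K(0)\Big]\omega^2+o(\omega^2). \tag{24}
$$
The added friction therefore *increases* the gain of slow oscillations. Combining (24) with Theorem 1 proves the following result.

**Theorem 2.** *For the linearized controller (23), the following statements hold.*

1. *If $F<1$ and $T<T_c(F)$, it is amplifying for every $\hat c_f\ge c_f$.*
2. *If $F\le1/5$ and the ideal controller is amplifying, then (23) is amplifying for every $\hat c_f\ge c_f$.*
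3. *For every subcritical pool, it is amplifying when $\hat c_f$ is large enough.* $\square$

Passing the gate command through an averaging filter with finite mean delay does not help either. It only adds that delay to $\hat\theta$ in (24).

As an illustration, take the first pool of [2, Section 6], with $L=5000$ m, $H_L^*=5$ m, $Q^*=2$ m²/s, $c_g=2$ in SI units, and $c_f=0.008$. Evaluating (3) and (16) gives
$$
F\approx0.057,\qquad T\approx0.44,\qquad T_c(F)\approx1.16 .
$$
The critical friction coefficient is about $0.022$. The choice $\hat c_f=0.024$ made in [2] renders the copy non-amplifying, but it multiplies the bracket in (24) by about five. The improvement seen there for one pulse and two pools therefore does not prevent exponential growth in a long cascade.

For the same pool, $\eta_*\approx0.64$. With this value in (9), no frequency is amplified. An increase of the flow by $0.5$ m²/s then raises the level by about $4.6$ cm, compared with about $16$ cm for a fixed gate.

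## 6. The cost of restoring the set point

We now ask whether some other law can avoid amplification and remain offset-free. This is possible, but at low friction the level gain must be large.

**Theorem 3.** *There are absolute constants $C,T_1>0$ such that the following holds for $0<F\le1/5$ and $0<T\le T_1$.*

1. *Every non-amplifying, offset-free law satisfies $\|E\|\ge1/(CT)$.*
2. *The choice $G=e^{-\theta s}$ gives such a law, with $\|E\|\le C/T$.*
3. *Every non-amplifying law satisfies $\|E\|\ge1/(1+F)-CT$. The controller (9) with $\eta=\eta_*$ is non-amplifying and has $\|E\|=\eta_*\le1/(1+F)$.*

*Proof.* Put $s=\lambda/T$ and rescale $[0,T]$ to $[0,1]$ in (4). Continuous dependence on the coefficients gives, uniformly for $|\lambda|\le4$ and $F\le1/5$,
$$
\varphi=e^{-F\lambda}(\cosh\lambda+F\sinh\lambda)+O(T),\qquad \psi=(1-F^2)e^{-F\lambda}\sinh\lambda+O(T). \tag{25}
$$
Also, by (7), $\theta\le T^2(1+FT)^3\le2T^2$ when $T\le1$.

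*Part 1.* For an offset-free law, (7) and (8) give $G(\varepsilon)=1-\theta\varepsilon+o(\varepsilon)$ as $\varepsilon\downarrow0$. Since $\|G\|\le1$, the Schwarz–Pick inequality holds for $\operatorname{Re}s>0$:
$$
\frac{|1-G(s)\overline{G(\varepsilon)}|^2}{|s+\varepsilon|^2}\le\frac{1-|G(s)|^2}{2\operatorname{Re}s}\cdot\frac{1-|G(\varepsilon)|^2}{2\varepsilon}.
$$
Let $\varepsilon\to0$ and use $1-|G|^2\le2|1-G|$. We obtain a form of Julia's lemma:
$$
|1-G(s)|\le\theta|s|^2/\operatorname{Re}s .
$$
Take $\lambda=i\pi+40T$, which is close to the first standing-wave frequency of the pool. For small $T$, we have $|s|^2\le10/T^2$, so $|1-G(s)|\le1/2$. By (25), $\varphi=-e^{-i\pi F}+O(T)$ and $\psi=O(T)$. Therefore
$$
|\psi E|=|1-\varphi G|\ge2\cos(\pi/10)-\tfrac12-O(T)\ge1,
$$
which proves the lower bound.

*Part 2.* Set $E=(1-\varphi e^{-\theta s})/\psi$. By (7), the numerator vanishes to at least second order at $0$, while $\psi$ has a simple zero there. By Section 2.2 and (10), $E$ is holomorphic and bounded on $\operatorname{Re}s\ge0$, and $E(0)=0$. It remains to bound $E$ on the imaginary axis.

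For $|\lambda|\le1$, (25) and the Schwarz lemma show that $(1-\varphi e^{-\theta s})/\lambda$ is bounded and that $\psi/\lambda$ is bounded away from zero. Hence $E=O(1)$ there.

Let now $|\omega|\ge1/T$, and put $\mathcal E=\tilde m+\rho m$. We write $\lesssim$ for an inequality up to an absolute constant. By (13), $|\mathcal E'|\lesssim\mathcal E$, so $\mathcal E$ is comparable to $\mathcal E(T)=\omega^{-2}$ on $[0,T]$. Using (13) again,
$$
\frac T{\omega^2}\lesssim\int_0^T\mathcal E=2\int_0^T\rho m-\frac{m'(0)}{2\omega^2}\lesssim I(0)+\frac{|m'(0)|}{|\omega|}\lesssim\sqrt{m(0)\tilde m(0)}\lesssim\frac{\sqrt{m(0)}}{|\omega|}.
$$
By (6), we conclude that $|\psi(i\omega)|\gtrsim T$ and $|\varphi(i\omega)|\lesssim1$. Thus $|E(i\omega)|\lesssim1/T$.

*Part 3.* For a non-amplifying law, (8) gives $1\le|\varphi|+|\psi|\,\|E\|$ on $\operatorname{Re}s>0$, and by continuity on the imaginary axis. At $\lambda=i\pi/2$, we have $|\varphi|=F+O(T)$ and $|\psi|=1-F^2+O(T)$. This gives the lower bound. The last assertion follows from Theorem 1, since $E_\eta=\eta G_\eta$ and $G_\eta(0)=1$. $\square$

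## 7. Conclusions

For linearized cascades of identical pools with Froude number at most $1/5$, exact level regulation is compatible with non-amplification precisely when the friction is at least the critical value defined by (3) and (16). Below that value, overestimating the friction in the controller cannot remove the amplification.

At low friction, the main cost comes from restoring the set point. Among the non-amplifying laws of Section 2.2, the best level gain is of order $1/c_f$ if no static offset is allowed. It stays bounded if the set point is allowed to rise with the flow.

The necessary condition of Section 3 holds for every subcritical flow. We have not proved its sufficiency for $1/5<F<1$, where the numerical estimates of Section 4 would have to be replaced. Nor do the lower bounds cover controllers that coordinate several gates.

## References

[1] G. Bastin, J.-M. Coron, B. d'Andréa-Novel and L. Moens. Boundary control for exact cancellation of boundary disturbances in hyperbolic systems of conservation laws. *Proc. 44th IEEE Conference on Decision and Control*, 1086–1089, 2005.

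[2] G. Bastin, J.-M. Coron and A. Hayat. Feedforward boundary control of $2\times2$ nonlinear hyperbolic systems with application to Saint-Venant equations. arXiv:2005.08755, 2020.

[3] A. J. Clemmens, X. Tian, P.-J. van Overloop and X. Litrico. Integrator delay zero model for design of upstream water-level controllers. *Journal of Irrigation and Drainage Engineering*, 143(3), 2017.

[4] B. Francis and G. Zames. On $\mathcal H^\infty$-optimal sensitivity theory for SISO feedback systems. *IEEE Transactions on Automatic Control*, 29(1):9–16, 1984.

[5] Y. Li, M. Cantoni and E. Weyer. On water-level error propagation in controlled irrigation channels. *Proc. 44th IEEE Conference on Decision and Control*, 2005.

[7] X. Litrico and V. Fromion. *Modeling and Control of Hydrosystems*. Springer, 2009.

[8] F. W. J. Olver. *Asymptotics and Special Functions*. Academic Press, 1974.

[9] R. Pates and K. Yamamoto. Sensitivity function trade-offs for networks with a string topology. arXiv:1809.07230, 2018.

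[10] P. Seiler, A. Pant and K. Hedrick. Disturbance propagation in vehicle strings. *IEEE Transactions on Automatic Control*, 49(10):1835–1842, 2004.

[11] T. Shimozono. Beyond the quasi-steady approximation: Modeling unsteady flows from steady solution families. arXiv:2611.31659, 2026.
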